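# Minimax Early Stopping for Binary Ensemble Classifiers in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority-vote ensemble can save work by polling its $N$ base models in random order and answering before all of them have voted. Kalman and Moscovich reduced the search for a minimax stopping strategy with disagreement rate at most $\alpha$ to a linear program with $\Theta(N^2)$ variables. In this paper, we show that for every $\alpha\le0.49$, a program of size $O(\log^2(N/\delta))$ gives a feasible strategy whose worst-case runtime is within $\delta$ of the optimum. The optimum is $(1-2\alpha)(N-1)+O(1/N)$. For odd $N$ we dispense with linear programming. A threshold strategy that randomizes at no more than two states is exactly optimal among all adaptive procedures, and it can be found in $\tilde O(N^2)$ arithmetic operations. We also give a closed-form strategy whose excess runtime is $2^{-\sqrt{2N}+O(\log N)}$ for each fixed $0<\alpha<1/2$.

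## 1 Introduction

A *majority-vote ensemble* labels an input $\mathbf x$ positive when more than half of its base models $f_1(\mathbf x),\dots,f_N(\mathbf x)$ do so. An early-stopped ensemble executes the base models in random order and may return the current majority at any time. Its *runtime* is the expected number of models executed, and its *disagreement rate* is the probability that it contradicts the full ensemble.

Take a forest of 101 trees, with an allowable disagreement rate of 0.1% on every input. Kalman and Moscovich (2026) find the strategy with the best worst-case runtime by solving a linear program with thousands of variables. Here is a much simpler strategy that meets the same requirement. Stop with probability about 0.70 if the first nine trees agree, and stop for certain if the first ten agree. Otherwise wait until one label has 51 votes. We will see that strategies of this kind are extremely close to optimal for large ensembles. This leads to our main question:

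> *How much computation is needed to find a minimax stopping strategy, and what form does that strategy take?*

### 1.1 Our Contribution

The main theorem of Kalman and Moscovich (2026, Theorem 3) reduces the minimax problem to a linear program with $\Theta(N^2)$ variables. They build it in $O(N^3)$ time and quote a bound of $\tilde O(N^{2\omega}\log(N/\delta))$ for solving it to precision $\delta$, where $\omega\ge2$ is the matrix multiplication exponent. We improve on this in three ways.

1. **An exponentially smaller reduction.** For odd and even $N$ and all $\alpha\le0.49$, a program of size $O(\log^2(N/\delta))$ suffices (Theorem 6). The disagreement constraint still holds exactly.
2. **An exact solution.** For odd $N$, a single ranking of the states, independent of $N$ and $\alpha$, yields an optimal strategy (Theorem 9). It is optimal even among procedures that reorder the base models adaptively. Computing it takes $\tilde O(N^2)$ arithmetic operations (Theorem 11).
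3. **A closed form.** For odd $N$, we give the optimal runtime up to an error of $N^{O(1)}2^{-\sqrt{2N}}$, and we show that this exponent is sharp (Theorem 10).

Section 2 develops the theory, Section 3 treats computation, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in Appendix A.

### 1.2 Related Work

The problem and its linear formulation are due to Kalman and Moscovich (2026), who adapted a technique of Silva et al. (2020). They proved that the *disagreement rate* of any strategy is largest at one of the two closest vote totals. They also observed, without proof, that their computed strategies were symmetric threshold rules with two randomized entries. Our reduction rests on the corresponding two-point statement for the *runtime* of optimal strategies, together with a bound on where those strategies stop. Solvers for structured linear programs (Dong et al., 2023) can be faster than general ones, but writing down the original program already takes at least quadratic time.

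Minimizing the largest expected sample size goes back to Kiefer and Weiss (1957). For independent observations, Weiss (1962) and Lai (1973) treated symmetric cases through auxiliary optimal stopping problems, and Section 2.4 follows that approach. Lai (1979) studied sequential tests for finite populations. Bhatt et al. (2026) proved a threshold theorem for Bayesian majority inference under a uniform prior. Hayes et al. (2001) bound the maximum number of queries needed to compute a majority, whereas we study the expected number. Saving a factor $1-2\alpha$ by sometimes guessing is folklore, and stopping on unanimous samples has been used as a heuristic (Li et al., 2024).

We borrow three further ideas. Our ranking of states is an index in the sense of Gittins (1979). Meeting one constraint by randomizing at one place is familiar from constrained Markov control (Beutler and Ross, 1985). Our fast backward induction adapts the convolution method of Ahmad et al. (2023).

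## 2 Theory

Section 2.1 states the problem, and Section 2.2 expresses it in terms of a single urn. Section 2.3 derives the small linear program. Sections 2.4 and 2.5 give the exact solution and the closed form for odd $N$. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n$ | Number of positive votes in the full ensemble |
| $K,\ L$ | Votes that secure a positive or negative result: $K=\lfloor N/2\rfloor+1$, $L=N+1-K$ |
| $a,\ b$ | Positive and negative votes seen so far |
| $i,\ \kappa$ | Step $i=a+b$ and number of dissenting votes $\kappa=\min(a,b)$ |
| $z=(x,y)$ | State, given by the votes still needed: $x=K-a$, $y=L-b$ |
| $s,\ d,\ r$ | $s=x+y=N+1-i$, $\ d=\lvert x-y\rvert$, $\ r=\min(x,y)/s$ |
| $R_n,\ e_n$ | Runtime and disagreement rate, given $n$ |
| $(m)_k$, $[\cdot]$, $c^+$ | Falling factorial, indicator, and $\max(c,0)$ |

### 2.1 Stopping Strategies and the Minimax Problem

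A *strategy* $\theta$ stops at state $z$ with probability $\theta_z$, and then answers positive if and only if $a>b$. A *rule* is defined likewise, except that its decision to stop may depend on the entire history.

> **Problem: Θ-Minimax**
> $$\text{minimize over }\theta:\quad \max_n R_n\qquad\text{s.t.}\qquad\max_n e_n\le\alpha .$$

We write $V(N,\alpha)$ for the optimal value.

A state is *open* if $x,y\ge1$, and *settled* otherwise. The answer at the first settled state is always correct, so we may assume that every rule stops there. Since $K-L\in\{0,1\}$, a positive answer implies $x\le y$ and a negative answer implies $y\le x$.

### 2.2 Computing Runtime and Disagreement from One Urn

Let $Q$ be the law of draws without replacement from an urn with $K$ positive and $L$ negative balls. Under $Q$, the state $(x,y)$ moves to $(x-1,y)$ with probability $x/s$ and to $(x,y-1)$ with probability $y/s$.

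Let $q(z)$ be the probability that this chain visits $z$. Given a rule, let $w_z\le q(z)$ be its $Q$-probability of stopping at $z$. Put
$$\langle f\rangle=\sum_{z\text{ open}}w_zf(z),\qquad \Lambda_\nu(z)=\frac{(\nu)_a\,(N+1-\nu)_b}{(K)_a\,(L)_b}.$$

**Lemma 1 (Performance).** *Every rule satisfies $\max_ne_n=\max(e_{K-1},e_K)$, and*
$$e_{K-1}=\frac{N+1}{K}\langle r\,[a>b]\rangle,\qquad e_K=\frac{N+1}{L}\langle r\,[a\le b]\rangle,\tag{1}$$
$$\frac{R_K}{N+1}=\frac{K}{K+1}-\frac1L\Big\langle\frac{xy}{x+1}\Big\rangle,\qquad \frac{R_{K-1}}{N+1}=\frac{L}{L+1}-\frac1K\Big\langle\frac{xy}{y+1}\Big\rangle,\tag{2}$$
$$(n+1)R_n=(N+1)\big(K-\langle x\Lambda_{n+1}\rangle\big)\qquad(n\ge K).\tag{3}$$

The first assertion is the one due to Kalman and Moscovich.

### 2.3 Optimization by a Small Linear Program

Let $\bar w_z$ be the $Q$-probability of reaching $z$ and continuing. At open states, every rule satisfies
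$$w_{xy},\bar w_{xy}\ge0,\qquad w_{xy}+\bar w_{xy}=\frac{x+1}{s+1}\,\bar w_{x+1,y}+\frac{y+1}{s+1}\,\bar w_{x,y+1}.\tag{4}$$
Here out-of-range terms are zero, and the right side is replaced by $1$ at the initial state $(K,L)$. These are the flow constraints of Kalman and Moscovich in rescaled variables.

Conversely, induction on $i$ shows that any solution of (4) is realized by the strategy $\theta_z=w_z/(w_z+\bar w_z)$, with $0/0=0$. Rules and strategies therefore achieve the same vectors $w$. We can also *cancel* the stop at any open state $z$ by running on to settlement instead. This sets $w_z=0$ and leaves the other coordinates of $w$ unchanged.

We now keep only two values of $n$, and allow early stopping only within $H\ge1$ steps of either end. By (1) and (2), the result is a linear program.

> **Problem: Two-Point($H$)**
> $$\text{minimize}\quad\max(R_{K-1},R_K)\qquad\text{s.t.}\qquad(4),\quad e_{K-1},e_K\le\alpha,\quad w_z=0\ \text{ if }\min(i,s)>H.$$

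To show that little is lost, define
$$\phi(z)=\frac{s\max(x,y)}{\min(x,y)+1},\qquad Z_C=\{z\text{ open}:\phi(z)\ge N-C\}.$$
In the next four lemmas, $0\le\alpha\le0.49$, the constant $C\ge0$ is fixed, and $N$ is sufficiently large. Implied constants and the threshold for $N$ depend at most on $C$.

**Lemma 2 (Rarity).** *The sum of $q(z)$ over the states of $Z_C$ at step $i$ is $O(e^{-\min(i,s)/32})$. Moreover, $\sum_{z\in Z_C}q(z)(i+1)^2=O(1)$.*

**Lemma 3 (Localization).** *There is an absolute constant $C_0$ such that, for all $1\le H\le\infty$, every optimal $w$ for Two-Point($H$) is supported on $Z_{C_0}$.*

**Lemma 4 (Expansion).** *If $w$ is supported on $Z_C$, then $R_K$ and $R_{K-1}$ equal*
$$(N-1)(1-e_{K-1}-e_K)+2\langle\kappa\rangle\mp\langle a-b\rangle+O(1/N),\tag{5}$$
*with the upper sign for $R_K$. Furthermore, some rule has $e_{K-1}=e_K=\alpha$ and both of these runtimes equal to $(1-2\alpha)(N-1)+O(1/N)$.*

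Equation (5) forces a nearly optimal rule to make almost all of its early stops at unanimous states, and to balance them between the two labels. The probability of a unanimous run is convex in $n$. This lets us control all the values of $n$ that we discarded.

**Lemma 5 (Worst case).** *Suppose that $w$ is supported on $Z_C$, that $e_{K-1},e_K\le\alpha$, and that $\max(R_{K-1},R_K)\le(1-2\alpha)(N-1)+C/N$. Then $\max_nR_n=\max(R_{K-1},R_K)$.*

These lemmas give our main result.

**Theorem 6.** *There is an absolute constant $N_0$ such that the following hold for all $N\ge N_0$, $0\le\alpha\le0.49$ and $0<\delta\le1$.*

*(a) Every optimal solution of Two-Point($\infty$) solves Θ-Minimax, and*
$$V(N,\alpha)=(1-2\alpha)(N-1)+O(1/N).$$

*(b) Let $H=\lceil96\ln(N/\delta)\rceil$. Every optimal solution of Two-Point($H$) satisfies*
$$\max_ne_n\le\alpha,\qquad\max_nR_n\le V(N,\alpha)+\delta .$$
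*This program can be written with $O(H^2)$ variables, constraints and nonzero coefficients. Building it and recovering the strategy take $O(H^2)$ arithmetic operations.*

For $N<N_0$ the original program has bounded size. A reduction of size $O(\log^2(N/\delta))$ therefore exists for every $N\ge2$.

### 2.4 Finding Exactly Optimal Strategies

From now on $N=2M-1$ is odd, so $K=L=M$ and $d=|a-b|$. We compete against a larger class. A *procedure* may choose each base model adaptively, use randomness, and return any label. Let $V^*(N,\alpha)\le V(N,\alpha)$ be the least worst-case runtime of a procedure whose disagreement rate is at most $\alpha$ on every vector of votes.

A *threshold strategy* is one in which $\theta_z$ depends only on $i$ and $d$, and is nondecreasing in $d$. If it stops at a tie $a=b$, it answers by tossing a fair coin. This is our only departure from the convention of Section 2.1. Theorem 10(c) gives a range in which the coin is never used.

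**Lemma 7 (Thresholds).** *For a threshold strategy with stopping time $B$, we have $\max_nR_n=\mathbb E_QB$ and $\max_ne_n=\langle r\rangle$.*

Define the *index* of a state $z$ with $x,y\ge1$ by
$$\gamma(z)=\min_\tau\frac{\mathbb E\,\tau}{r(z)-\mathbb E\,r(z_\tau)}.\tag{6}$$
Here the urn chain starts at $z_0=z$. The minimum is over nonrandomized stopping times $\tau\ge1$ that stop by settlement and make the denominator positive. The index is the lowest price, in votes, at which disagreement can be removed by continuing. It depends on $(x,y)$ alone.

**Lemma 8 (Index).** *The index is symmetric in $x$ and $y$, and is nondecreasing in $d$ for fixed $s$. For $s\le N+1$, it is a fraction in $(0,N(N+1)]$ with denominator at most $2^N$.*

List the mirror pairs $\{(x,y),(y,x)\}$ of open states by decreasing index, ordering equal indices by decreasing $d$. An *index strategy* selects one pair and stops there with some probability $p\in[0,1]$. It always stops at pairs earlier in the list, and never at later ones.

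**Theorem 9.** *For every odd $N$ and every $0\le\alpha\le1/2$, some index strategy has $\max_ne_n=\alpha$. Every such strategy is a threshold strategy and has worst-case runtime $V^*(N,\alpha)$.*

### 2.5 A Closed-Form Strategy

For $M\ge5$ and $1\le k\le M$, put
$$u_k=\frac{(M-1)_k}{(N)_k},\qquad\psi_k=\frac{k(k-2)}{M+1-k}\,u_k .$$
The *run strategy* at level $\alpha$ makes only the following stops before settlement.

- If $u_{k+1}\le\alpha\le u_k$ with $4\le k<M$, it stops with probability $(\alpha-u_{k+1})/(u_k-u_{k+1})$ when the first $k$ votes agree. It stops for certain at any longer unanimous initial run.
- If $u_4<\alpha\le1/2$, it stops at step zero with probability $(\alpha-u_4)/(1/2-u_4)$. It also stops at any unanimous initial run of length at least four.

Let $\psi$ be the piecewise linear function through $(u_M,\psi_M)=(0,0),\dots,(u_4,\psi_4)$ and $(1/2,0)$. The run strategy has worst-case disagreement rate $\alpha$ and worst-case runtime
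$$U(N,\alpha)=\frac{M}{M+1}\big(2M(1-2\alpha)-\psi(\alpha)\big).\tag{7}$$

**Theorem 10.** *For odd $N$, the following hold.*

*(a) For large $N$, uniformly in $0\le\alpha\le1/2$,*
$$0\le U(N,\alpha)-V^*(N,\alpha)\le N^{O(1)}\,2^{-\sqrt{2N}}.$$

*(b) For each fixed $0<\alpha<1/2$, there is $c_\alpha>0$ such that this difference is at least $c_\alpha N^{-1/2}\,2^{-\sqrt{2N}}$ for large $N$.*

*(c) For large $N$ and all $\alpha<u_4$, the strategies of Theorem 9 never stop at a tie. They therefore solve Θ-Minimax as stated in Section 2.1, and $V=V^*$.*

Note that $u_4\to1/16$. In the range of part (c), we have thus proved that Θ-Minimax has a symmetric threshold solution with at most two randomized entries, as Kalman and Moscovich observed numerically.

## 3 Computation

Apart from $\alpha$, the coefficients of the program in Theorem 6(b) are rationals with $O(H\log N)$ bits. Any polynomial-time solver therefore finds the strategy in time polynomial in $\log(N/\delta)$ and the bit length of $\alpha$. The output is a list of $O(H^2)$ stopping probabilities. At all other open states the strategy continues.

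For an exact solution with odd $N$, we bisect on the index of the selected pair. Each of the $O(N)$ trials is one backward induction. Following only the boundary of the stopping region brings the cost of a trial down to $\tilde O(N)$, where $\tilde O$ hides logarithmic factors.

**Theorem 11.** *For odd $N$ and $0\le\alpha\le1/2$, a strategy as in Theorem 9 can be computed exactly with $\tilde O(N^2)$ arithmetic operations and comparisons.*

This is nearly linear in the number of entries of $\theta$. The count is of operations on exact numbers, whose lengths grow with $N$.

## 4 Computed Stopping Strategies

Table 2 evaluates the formulas of Section 2.5 for 101 base models. The last column is the approximation from Theorem 6(a).

**Table 2: Run strategies for $N=101$, rounded to two decimals.**

| $\alpha$ | Run length $k$ | Stopping probability at $k$ | $U(N,\alpha)$ | $(1-2\alpha)(N-1)$ |
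|---|---|---|---|---|
| $10^{-2}$ | 6 | 0.62 | 98.03 | 98.00 |
| $10^{-3}$ | 9 | 0.70 | 99.84 | 99.80 |
| $10^{-4}$ | 12 | 0.97 | 100.02 | 99.98 |

The disagreement guarantee and formula (7) are exact at this ensemble size. Our bound on the distance to the optimum is asymptotic.

## 5 Discussion

We have shown that minimax early stopping is determined, to precision $\delta$, by the first and last $O(\log(N/\delta))$ steps. For odd ensembles it has an exact index solution, and nearly all of the worst-case saving comes from the simple run strategy.

Our constants are not optimized, and we have not computed $N_0$. Theorems 9 and 11 need no lower bound on $N$. They do require $N$ to be odd, and outside the range of Theorem 10(c) their strategies may use a coin at ties. Strategies with almost equal worst-case runtimes can also differ considerably on easy inputs. When typical runtime is the concern, the average-case criteria of Kalman and Moscovich are more suitable, and our results do not cover them. An equally fast exact algorithm for even $N$, and an extension to more than two classes, are natural next steps.

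## Appendix A: Proofs

### Notation

A specified sequence of votes leading to an open state $z$ has probability $P_n(z)=(n)_a(N-n)_b/(N)_i$ given $n$. In the urn it has probability $Q(z)=(K)_a(L)_b/(N+1)_i$. Dividing gives
$$\frac{P_K(z)}{Q(z)}=\frac{N+1}{L}\,\frac ys,\qquad\frac{P_{K-1}(z)}{Q(z)}=\frac{N+1}{K}\,\frac xs.\tag{8}$$
So $Q$ is the mixture of $P_K$ and $P_{K-1}$ with weights $L/(N+1)$ and $K/(N+1)$. The posterior probabilities of these two vote totals are $y/s$ and $x/s$.

### Proof of Lemma 1 (Performance)

Disagreement occurs only at open states, so (1) follows from (8). If $K\le n<N$ and $a\le b$, then
$$P_{n+1}(z)=P_n(z)\,\frac{1-b/(N-n)}{1-a/(n+1)}\le P_n(z).\tag{9}$$
Thus $e_n\le e_K$ for $n\ge K$. Exchanging the labels gives $e_n\le e_{K-1}$ for $n\le K-1$.

Let $n\ge K$. At an open state, $s-1$ votes remain and $n-a$ of them are positive. The $x$-th positive vote arrives after $xs/(n-a+1)$ further steps on average, and this is the time saved by stopping. In particular, running from the start to settlement takes $K(N+1)/(n+1)$ steps on average. Subtracting the savings and using
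$$\frac{P_n(z)}{Q(z)}\,\frac{s}{n-a+1}=\frac{N+1}{n+1}\,\Lambda_{n+1}(z)$$
proves (3). Since $\Lambda_{K+1}=\frac{(K+1)y}{(x+1)L}$, the case $n=K$ is the first half of (2). Exchanging the labels gives the second half. ∎

### Proof of Lemma 2 (Rarity)

The case $i=0$ is trivial. Let $z\in Z_C$ with $i\ge1$, and put $\ell=\min(i,s)$. From $N-C\le\phi\le s(s+d)/(s-d)$ we get
$$d\,(N-C+s)\ge s\,(i-C-1).$$
Since $s\le N$ and $\max(i,s)\ge N/2$, it follows that
$$d\ge\frac{s(i-C-1)}{2N}\ge\frac\ell4-\frac{C+1}2.$$

At step $i$, the variable $x-y$ has mean in $[0,1]$. Up to a sign and an additive constant, it is the sum of $\ell$ signs drawn without replacement, namely the first $i$ or the last $s$ balls. By Hoeffding (1963), such a sum deviates from its mean by at least $c>0$ with probability at most $2e^{-c^2/(2\ell)}$. Taking $c=\ell/4-(C+3)/2$ gives the bound $O(e^{-\ell/32})$. If $c\le0$, then $\ell$ is bounded and the claim is trivial.

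On $Z_C$ we also have $s\ge\sqrt N$, because $\phi\le s^2/2$. Splitting according to whether $i\le s$ gives
$$\sum_{z\in Z_C}q(z)(i+1)^2=O\Big(\sum_{i\ge0}(i+1)^2e^{-i/32}+N^3e^{-\sqrt N/32}\Big)=O(1).\qquad∎$$

### Proof of Lemma 3 (Localization)

Apply linear programming duality to the two runtime terms and the two disagreement constraints. By (1) and (2), after rescaling the multipliers, there are $\mu\in[0,1]$ and $\lambda_+,\lambda_-\ge0$ with the following property. Every optimal solution maximizes $\langle G\rangle$ over all solutions of (4) that obey the restriction on $\min(i,s)$, where
$$G=r\,(\rho_\mu-\lambda_\pm),\qquad\rho_\mu=s\max(x,y)\Big(\frac{\mu}{x+1}+\frac{1-\mu}{y+1}\Big)\le\phi .$$
The sign in $\lambda_\pm$ is that of the answer at $z$. Stops can be cancelled, so $w_z>0$ implies $G(z)\ge0$, and hence $\phi(z)\ge\lambda_\pm$. It remains to show that $\lambda_\pm\ge N-O(1)$.

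Put $\Delta_\pm=(N-\lambda_\pm)^+$ and $\Delta=(K\Delta_++L\Delta_-)/(N+1)$. If $i\le N/4$, then $\phi\le N+O(i+1)$. Otherwise $\phi\le N^2\le16i^2$. Thus $(\phi-N)^+=O((i+1)^2)$, and Lemma 2 with $C=0$ gives $\langle(\phi-N)^+\rangle=O(1)$. By (1), an optimal solution therefore has
$$\langle G\rangle\le\alpha\Delta+O(1).$$

Compare it with the rule that stops after the first vote if the corresponding $\Delta_\pm$ is positive, and otherwise runs to settlement. The two states at step one have probabilities $K/(N+1)$ and $L/(N+1)$. At both of them, $\rho_\mu=N+O(1)$ and $r\ge(L-1)/N\ge0.495$. So this rule has $\langle G\rangle\ge0.495\Delta-O(1)$. As $\alpha\le0.49$, we conclude that $\Delta=O(1)$, uniformly in $H$ and $\alpha$. ∎

### Proof of Lemma 4 (Expansion)

Let $\epsilon(z)$ equal $\frac{N+1}K\frac xs$ if $a>b$, and $\frac{N+1}L\frac ys$ otherwise. Then $\langle\epsilon\rangle=e_{K-1}+e_K$, and $\epsilon=1+O(i/N)$ at all open states. By (2), for $n\in\{K-1,K\}$,
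$$R_n=N-1-\langle S_n\rangle+O(1/N),\qquad S_K=\frac{N+1}L\frac{xy}{x+1},\qquad S_{K-1}=\frac{N+1}K\frac{xy}{y+1}.$$

Suppose that $a>b$ and $i\le N/4$. Both $(N+1)/K$ and $(N+1)/L$ are $2+O(1/N)$, so
$$\frac{S_K}\epsilon=\frac{K}{x+1}\,\frac yL\,s=N-1+a-3b+O\Big(\frac{(i+1)^2}N\Big),$$
$$\frac{S_{K-1}}\epsilon=\frac{ys}{y+1}=N-1-a-b+O\Big(\frac{i+1}N\Big).$$
For $a\le b$, the same formulas hold with $a,b$ exchanged and $S_K,S_{K-1}$ exchanged. In either case, $S_K$ and $S_{K-1}$ equal
$$(N-1)\epsilon-2\kappa\pm(a-b)+O\big((i+1)^2/N\big),$$
with the upper sign for $S_K$. This also holds for $i>N/4$, since every term is then $O(N)$. Summing against $w$ and applying Lemma 2 proves (5).

For the last assertion, let $p_k^+=(K-1)_k/(N)_k$ and $p_k^-=(L-1)_k/(N)_k\le p_k^+$. Since $p_1^-\ge0.49$ and $p_L^-=0$, we can choose a random $J\in\{1,\dots,L\}$, independent of the votes, with $\mathbb E\,p_J^-=\alpha$. If $J<L$ and the first $J$ votes are negative, stop. If $J<L$ and they are positive, stop with probability $p_J^-/p_J^+$. In all other cases run to settlement.

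At each of the two unanimous states of step $k<L$, this rule has $w_z\epsilon(z)=\Pr(J=k)\,p_k^-$. Hence $e_{K-1}=e_K=\alpha$, $\langle\kappa\rangle=0$ and $\langle\epsilon\,(a-b)\rangle=0$. Open unanimous states lie in $Z_2$, since they have $\phi\ge2L^2/(L+1)$. Lemma 2 now gives $\langle a-b\rangle=O(\langle i^2\rangle/N)=O(1/N)$, and (5) completes the proof. ∎

### Proof of Lemma 5 (Worst case)

The hypotheses and (5) imply
$$\langle\kappa\rangle=O(1/N),\qquad\langle a-b\rangle=O(1/N),\qquad R_{K-1},R_K\ge0.01N.\tag{10}$$
Let $n=K+h$ with $1\le h\le L-1$. We bound $x(\Lambda_{n+1}-\Lambda_{K+1})$ from below at each open state.

If $\kappa=0$, then $\Lambda_\nu$ is a positive multiple of $(\nu)_a$ or of $(N+1-\nu)_b$. It is therefore convex on the integers $0\le\nu\le N+1$, and
$$x(\Lambda_{n+1}-\Lambda_{K+1})\ge hx(\Lambda_{K+1}-1)=h\,\frac x{x+1}\Big(a-\frac{K+1}L\,b\Big)=h\Big(a-b+O\Big(\frac{(i+1)^2}N\Big)\Big).$$
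The last step uses $x\ge N/4$ when $i\le N/4$, and is trivial for larger $i$.

If $\kappa\ge1$, we use
$$\frac{\Lambda_{n+1}}{\Lambda_{K+1}}\ge\frac{(L-1-h)_b}{(L-1)_b}\ge1-\frac{hb}{L-1}.$$
The middle expression is the probability that $b$ draws from $L-1$ objects avoid $h$ marked ones, so the second inequality is a union bound. Since $x\Lambda_{K+1}\le K+1\le2(L-1)$, we obtain
$$x(\Lambda_{n+1}-\Lambda_{K+1})\ge-2hi\ge h(a-b-3i).$$

By Cauchy–Schwarz, Lemma 2 and (10),
$$\langle i\,[\kappa\ge1]\rangle\le\sqrt{\langle i^2\rangle\langle\kappa\rangle}=O(N^{-1/2}).$$
Summing the two cases therefore gives $\langle x\Lambda_{n+1}\rangle\ge\langle x\Lambda_{K+1}\rangle-O(hN^{-1/2})$. By (3) and (10), for large $N$,
$$(n+1)R_n\le(K+1)R_K+O(h\sqrt N)\le(K+1+h)R_K .$$
So $R_n\le R_K$. The estimates (10) are symmetric in the labels, and the rest of the argument used only $|K-L|\le1$. Exchanging the labels gives $R_n\le R_{K-1}$ for $n<K-1$. ∎

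### Proof of Theorem 6

Let $v_H$ be the optimal value of Two-Point($H$). The program is feasible, since we may take $w=0$.

(a) Two-Point($\infty$) relaxes Θ-Minimax, so $v_\infty\le V$. Lemmas 3 and 4 give $v_\infty=(1-2\alpha)(N-1)+O(1/N)$. By Lemmas 1, 3 and 5, every optimal solution has $\max_ne_n\le\alpha$ and $\max_nR_n=v_\infty$. It therefore solves Θ-Minimax, and $V=v_\infty$.

(b) Take an optimal solution for $H=\infty$ and cancel all its stops with $\min(i,s)>H$. The disagreement rates do not increase. By Lemmas 2 and 3, the cancelled weights sum to $O(e^{-H/32})$. Each has a coefficient of size at most $N+1$ in $R_{K-1}$ and $R_K$. Hence, for large $N$,
$$v_H\le V+O(Ne^{-H/32})\le V+\delta/N.$$
Lemma 3 applies to Two-Point($H$) itself, so each of its optimal solutions satisfies the hypotheses of Lemma 5. Such a solution has $\max_nR_n=v_H\le V+\delta$, and it is feasible for all $n$ by Lemma 1.

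If $2H\ge N$, the program already has size $O(H^2)$. Otherwise we eliminate the states with $\min(i,s)>H$. No early stops occur there, and a path that ends at an open state has visited only open states. So for each open $(x',y')$ with $x'+y'=H$, the constraints (4) give
$$w_{x'y'}+\bar w_{x'y'}=\sum_{(x,y)\text{ open},\ i=H}\bar w_{xy}\,\frac{\binom x{x'}\binom y{y'}}{\binom{x+y}{H}}.$$
These equations have $O(H^2)$ coefficients. Tabulating the binomial coefficients by successive ratios computes them in $O(H^2)$ operations. The remaining constraints also have total size $O(H^2)$, and each $\theta_z$ is recovered with one division. ∎

### Proof of Lemma 7 (Thresholds)

By symmetry and (8), $R_{M-1}=R_M=\mathbb E_QB$ and $e_{M-1}=e_M=\langle r\rangle$. Inequality (9) includes ties, so it gives $e_n\le e_M$ for $n\ge M$. Symmetry covers the other values of $n$.

For the runtime, fix $m<N$ and set $\theta=1$ at all settled states. This preserves monotonicity in $d$. Let $g_i(a)$ be the probability of not stopping by step $\min(i,m)$, given that $a$ of the first $i$ votes are positive. It does not depend on $n$. The function $g_{i+1}$ is obtained by forming
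$$\tilde g(a)=\frac a{i+1}\,g_i(a-1)+\frac{i+1-a}{i+1}\,g_i(a)$$
and then, if $i+1\le m$, multiplying by the probability $1-\theta$ of continuing.

Suppose that $g_i$ is a nonincreasing function of $|2a-i|$. Then $\tilde g$ is symmetric, and $\tilde g(a)\ge g_i(a)\ge\tilde g(a+1)$ for $(i+1)/2\le a\le i$. Multiplication by $1-\theta$ preserves these properties. By induction, $\Pr(B>m\mid n)=g_N(n)$ is largest at $n=M$. Summing over $m$ completes the proof. ∎

### Proof of Lemma 8 (Index)

Write $Tf(x,y)=\frac xsf(x-1,y)+\frac ysf(x,y-1)$. For $\lambda\ge0$, let $F_\lambda(z)$ be the least value of $\mathbb E[\tau+\lambda r(z_\tau)]$ over stopping times $\tau\ge0$. By backward induction, $F_\lambda=0$ at settled states, and at open states
$$F_\lambda=\min(\lambda r,\,1+TF_\lambda)=\lambda r-A_\lambda^+,\qquad A_\lambda:=\lambda r-1-TF_\lambda .$$
Equivalently,
$$A_\lambda(z)=\max_{\tau\ge1}\big\{\lambda\big(r(z)-\mathbb E\,r(z_\tau)\big)-\mathbb E\,\tau\big\}.$$
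So $A_\lambda(z)$ has the same sign as $\lambda-\gamma(z)$.

Direct calculation gives $r-Tr=[x=y]/(4x-2)$. In particular, $r$ is a supermartingale along the chain. With $A_\lambda^+=0$ at settled states, we get
$$A_\lambda=-1+\frac{\lambda\,[x=y]}{4x-2}+TA_\lambda^+.\tag{11}$$
Thus $A_\lambda$ is symmetric.

Suppose that $A_\lambda^+$ is nonincreasing in $d$ on the diagonal $x+y=s-1$. For $2\le x\le y$ with $x+y=s$, this gives
$$TA_\lambda^+(x,y)\ge A_\lambda^+(x-1,y)\ge TA_\lambda^+(x-1,y+1).$$
By (11) and induction, $A_\lambda$ is nonincreasing in $d$ on every diagonal. Hence $\gamma$ is nondecreasing in $d$.

Running to settlement in (6) shows that $\gamma\le N/r\le N(N+1)$. Each path from $z$ to $z'$ has probability $\binom{s'}{x'}/\binom sx$, and $\binom{s'}{x'}r(z')$ is an integer. Multiplying the numerator and denominator of (6) by $\binom sx$ therefore makes both integers. The denominator is then at most $\binom sx r(z)\le2^N$. ∎

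### Proof of Theorem 9

By Lemma 8, every index strategy is a threshold strategy. Raise the stopping probabilities from zero to one, one pair at a time, in list order. Then $\langle r\rangle$ moves continuously from $0$ to $1/2$, so it takes the value $\alpha$. By Lemma 7, this is the worst-case disagreement rate.

Take any index strategy with $\langle r\rangle=\alpha$, and let $\lambda$ be the index of its selected pair. At open states it stops only where $A_\lambda\le0$, and continues only where $A_\lambda\ge0$. It therefore attains $F_\lambda(M,M)$. By Lemma 7, its worst-case runtime is $F_\lambda(M,M)-\lambda\alpha$.

Now run an arbitrary feasible procedure on a uniformly random vote vector with $M-1$ or $M$ positive entries. We may assume that it executes no model twice and stops by settlement. Given its history, the unseen votes are exchangeable, so the votes it reveals follow $Q$. By (8), any answer at $z$ is wrong with conditional probability at least $r(z)$. Its average runtime plus $\lambda$ times its average disagreement rate is thus at least $F_\lambda(M,M)$. This proves
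$$V^*(N,\alpha)\ge F_\lambda(M,M)-\lambda\alpha\qquad\text{for all }\lambda\ge0,\tag{12}$$
and the index strategy attains this bound. ∎

### Proof of Equation (7) and Theorem 10

*The run strategy.* As in the proof of Lemma 1, the expected time to settlement under $Q$ is
$$t(z)=xy\Big(\frac1{x+1}+\frac1{y+1}\Big),\qquad\text{and so}\qquad\mathbb E_QB=t(M,M)-\langle t\rangle .$$
Put $\rho=t/r$. For $1\le x\le y$, the identity $s(s+2)=4y(x+1)+d(d-2)$ gives
$$\rho(z)=\frac y{y+1}\Big(4y+\frac{d(d-2)}{x+1}\Big).$$
Let $\rho_*=\rho(M,M)=4M^2/(M+1)$, so that $t(M,M)=\rho_*/2$. Since $\kappa=M-y$,
$$\rho(z)-\rho_*=\frac y{y+1}\,\frac{d(d-2)}{x+1}-4\kappa\Big(1-\frac1{(y+1)(M+1)}\Big).\tag{13}$$

Each unanimous state at step $k$ has $q(z)r(z)=u_k/2$. So stopping early exactly when the first $k$ votes agree gives
$$\langle r\rangle=u_k,\qquad\langle t\rangle=\rho_*u_k+\tfrac M{M+1}\psi_k .$$
Stopping at step zero gives the same formulas with $(u_0,\psi_0):=(1/2,0)$. The run strategy is a threshold strategy that mixes two of these rules. Lemma 7 now gives disagreement rate $\alpha$ and runtime (7).

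*Concavity of $\psi$.* For $4\le k<M$, let $m_k$ be the slope of $\psi$ on $[u_{k+1},u_k]$. Put $X=M+1-k$. Using $u_{k+1}/u_k=(X-2)/(M+X-2)$, we find
$$Mm_k=(M+1)X+(M^2-1)\Big(\frac{M-2}X+\frac1{X-1}\Big)-2M^2-2.$$
For $2\le X\le M-3$, the derivative of the right side is at most $(M+1)\big(1-(M-1)^2/X^2\big)<0$. So $m_k$ increases with $k$.

For fixed $k\ge1$, we have $u_k\to2^{-k}$ and $M\psi_k\to k(k-2)2^{-k}$. In particular, $M(\psi_4-\psi_5)\to1/32$, so $m_4>0$ for large $N$. The slope on $[u_4,1/2]$ is negative and of order $1/N$. Thus $\psi$ is concave, all its slopes are at least $-O(1/N)$, and $\psi_4>\psi_5>\dots>\psi_M$.

The points $(u_k,\psi_k)$ with $k=1,2,3$ lie below the graph of $\psi$. Indeed, $\psi_1,\psi_2\le0$, while $M\psi_3\to3/8$ and $M\psi(u_3)\to3/7$.

*States with a dissenting vote.* Let $\lambda\ge\rho_*-O(1/N)$ and $G=t-\lambda r$. We claim that
$$\xi:=\sum_{z\text{ open},\ \kappa\ge1}q(z)\,G(z)^+\le N^{O(1)}2^{-\sqrt{2N}}.\tag{14}$$
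We have $G\le N$ and $\rho\le2\phi$, so every contributing state lies in $Z_2$. By Lemma 2, those with $\ell=\min(i,s)>32\sqrt N$ contribute $O(Ne^{-\sqrt N})$. This is small enough, since $\sqrt2\ln2<1$.

For the other contributing states, assume $x\le y$. From (13) and $\rho>\lambda$ we get
$$d^2\ge\big(4-O(1/N)\big)\kappa x .$$
We also have $\ell=d+2\min(\kappa,x)\le32\sqrt N$ and $M=d+\kappa+x$. It follows that $\max(\kappa,x)=M-O(\sqrt N)$, that $1\le\min(\kappa,x)=O(1)$, and that $\ell\ge d\ge\sqrt{2N}-O(1)$.

Now $q(z)$ is the probability that $\ell$ specified draws contain exactly $\min(\kappa,x)$ balls of a specified sign. As $\ell^2=O(M)$,
$$q(z)\le\ell^{O(1)}\Big(\frac M{2M-\ell}\Big)^\ell\le N^{O(1)}2^{-\ell}.$$
Summing over at most $N^2$ states proves (14).

*Part (a).* Let $m$ be the slope of a linear piece of $\psi$ containing $\alpha$, and take $\lambda=\rho_*+\frac M{M+1}m$. Then $F_\lambda(M,M)=\rho_*/2-\langle G\rangle$ for the strategy that stops exactly where $A_\lambda\le0$.

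That strategy is deterministic and symmetric. On the two unanimous paths it therefore stops at a common step $k\in\{0,\dots,M\}$. By the concavity step, these stops contribute
$$\tfrac M{M+1}(\psi_k-mu_k)\le\tfrac M{M+1}\big(\psi(\alpha)-m\alpha\big)$$
to $\langle G\rangle$. All other stops contribute at most $\xi$. Substituting into (12) gives $V^*\ge U-\xi$. Feasibility of the run strategy gives $V^*\le U$.

*Part (b).* Consider the mirror pair with $\kappa=1$ and $d=\lceil2\sqrt M\rceil+2$. There $r\ge1/3$, and (13) gives
$$\rho-\rho_*\ge\frac{d(d-2)}M-4\ge\frac4{\sqrt M}.$$
Add a sure stop at this pair to the run strategy at level $\beta\in[\alpha/2,\alpha]$. For large $N$, the result is a threshold strategy. Its disagreement rate is $\beta+\eta(\beta)$ and its runtime is $U(N,\beta)-\eta(\beta)\rho$, where $\eta$ is continuous and tends uniformly to zero.

The path whose only dissenting vote comes first has probability $\Omega(2^{-d})$. Before reaching the pair it can be stopped only at step zero, with probability bounded away from one. Hence $\eta(\beta)\ge c\,2^{-\sqrt{2N}}$, with $c>0$ depending only on $\alpha$.

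Choose $\beta$ with $\beta+\eta(\beta)=\alpha$. On $[\alpha/2,\alpha]$ only bounded run lengths occur, so the slopes of $\psi$ there are $O_\alpha(1/N)$. The new strategy therefore improves on $U(N,\alpha)$ by at least $\eta(\beta)\big(4/\sqrt M-O_\alpha(1/N)\big)$, as required.

*Part (c).* Take $\lambda=\rho_*$ and $z^\circ=(M-4,M)$. Since $\mathbb E\,\tau=t(z^\circ)-\mathbb E\,t(z_\tau)$, we have
$$A_\lambda(z^\circ)=\max_{\tau\ge1}\mathbb E\,G(z_\tau)-G(z^\circ).$$
Separating the unanimous stop from the others, as in part (a), gives
$$2q(z^\circ)A_\lambda(z^\circ)\le\tfrac M{M+1}(\psi_5-\psi_4)+2\xi<0$$
for large $N$. So $\gamma(z^\circ)>\rho_*$. Every tie has $\gamma(y,y)\le\rho(y,y)=4y^2/(y+1)\le\rho_*$.

An index strategy that can stop at a tie must therefore stop by step four whenever the first four votes agree. Since $r$ is a supermartingale, it then has
$$\langle r\rangle\ge\mathbb E_Q\big[r(z_4)\,[B\le4]\big]\ge u_4>\alpha,$$
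where $z_4$ is the state of the unstopped chain at step four. This contradicts feasibility. ∎

### Proof of Theorem 11

Let $e(\lambda)$ be the worst-case disagreement rate of the strategy that stops exactly where $\gamma\ge\lambda$. We first compute $e(\lambda)$ in $\tilde O(N)$ operations, and then search over $\lambda$.

*Backward induction on a list.* For this strategy started at $z$, let
$$Y(z)=\binom sx\big(\mathbb E\,t(z_\tau),\ \mathbb E\,r(z_\tau)\big).$$
At a stopping or settled state, $Y=\binom sx(t,r)$, which takes $O(1)$ operations given a table of factorials. At a continuing state, $Y(x,y)=Y(x-1,y)+Y(x,y-1)$. The state continues exactly when the second candidate has the strictly larger value of $Y_1-\lambda Y_2$.

Process the diagonals $s=2,\dots,2M$, including all states with $x,y\ge1$. By Lemma 8, the continuing states on a diagonal form a symmetric interval, and we store their values in a list. By (11), a state that is not a tie can continue only if one of its successors does. We therefore pass to the next diagonal with three kinds of move:

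1. Attach the value of the neighboring stopping or settled state at each end.
2. Replace the list by the sums of its adjacent entries.
3. Remove the end entries, repeating while they fail the continuation test.

If the list is empty, the first move attaches the two successors of the next tie. A diagonal with no tie is then skipped.

Each diagonal lengthens the list by at most one, so there are $O(N)$ moves in total. Each move is determined in $O(1)$ operations from the end entries and their positions.

*Executing moves in batches.* We execute $m$ moves on a list of length $O(m)$ recursively, taking $m$ to be a power of two and padding with idle moves. If the length is at most $4m$, execute two batches of $m/2$ moves. Otherwise keep only the first $2m$ and last $2m$ entries, and execute the two batches on this shortened list.

By induction on $j\le m$, the shortened and full lists agree in their outer $2m-j$ entries at each end after $j$ moves. They therefore trigger the same moves, and the recursion gives the final outer $m$ entries at each end correctly. The remaining entries are unaffected by attached values. They are entries of the convolution of the original list with one row of Pascal's triangle.

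A convolution of length $O(m)$ takes $O(m\log m\log\log m)$ ring operations (Cantor and Kaltofen, 1991). The cost of a batch thus satisfies $c(m)=2c(m/2)+\tilde O(m)$, so $c(m)=\tilde O(m)$. The central entry on the last diagonal gives $e(\lambda)$. If that list is empty, then $e(\lambda)=1/2$.

*Locating the selected pair.* Start from $\lambda_0=0$ and $\lambda_1=(N+1)^2$, which have $e(\lambda_0)=1/2$ and $e(\lambda_1)=0$. Bisect while maintaining $e(\lambda_0)\ge\alpha\ge e(\lambda_1)$. After $O(N)$ steps, costing $\tilde O(N^2)$ in total, we have $\lambda_1-\lambda_0<4^{-N}$.

Compute the two endpoint strategies in full by ordinary backward induction, in $O(N^2)$ operations. By Lemma 8, distinct indices differ by at least $4^{-N}$. So all pairs on which the two strategies differ have the same index. If there are no such pairs, we are done.

Otherwise sort these pairs by decreasing $d$. Binary search along this order, with $O(\log N)$ evaluations of (4) at cost $O(N^2)$ each, finds two index strategies that differ at one pair and whose disagreement rates bracket $\alpha$. A path visits a pair at most once, so the rate is affine in that pair's stopping probability $p$. Solving one linear equation for $p$ gives the required strategy. ∎
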